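\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\St}{St}
\newcommand{\step}[1]{\medskip\noindent\underline{\bf #1}}

\title{The Price of Continuous Routing in Mixture-of-Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture-of-experts network (MoE) can gain accuracy from additional experts while running the same number of them on each input. The standard Top-$K$ gate that makes this possible is discontinuous, and much work has sought continuous sparse replacements. We determine what such a replacement costs.
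Consider $L$ layers, each with $E$ experts of width $m$ and a continuous gate that activates at most $K$ of them. For $\cC^s$ targets on a $d$-dimensional manifold, the optimal uniform error is, up to logarithmic factors,
\[
(Em^2)^{-s/d}+m^{-2s/(d-r)},\qquad r=L(K-1),
\]
where the second term is absent if $r\ge d$. Thus each additional active expert, in any layer, removes exactly one dimension, and for $r<d$ there is an error floor that no number of experts can lower. The law holds for arbitrary routers when the target has logarithmically many outputs, and for scalar targets when the routing is chosen before the target.
We also find the exact exponent for compositionally sparse tasks, and show that any hard top-1 MoE approximating a continuous target can be made continuous using $2d+1$ copies of itself.
\end{abstract}

\section{Introduction}

Mixture-of-experts models \cite{jacobs,shazeer} separate the number of stored parameters from the number used on one input. Wang and E \cite{wangE} explained this efficiency geometrically. If the data lie on a low-dimensional manifold, each expert can serve one chart. If the task splits over a product of manifolds, successive layers can serve successive factors. Their networks activate one expert per layer and switch abruptly from chart to chart.

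They name this non-differentiable switching as one of the obstacles to a theory of training. It is also a practical concern, which has led to a series of gates that are both continuous and sparse \cite{sparsemax,dselect,remoe}. This raises a basic question: \emph{can an MoE keep its advantage over dense networks if its routing has to be continuous?}

We answer the question for all continuous gates at once. The answer depends on the gates through one integer, the \emph{routing dimension} $r=L(K-1)$. {\bf Our contributions} are the following.

\begin{itemize}[leftmargin=2em]
\item {\bf Tasks on a manifold.} We prove matching upper and lower bounds in the width and the number of experts (Theorem~\ref{thm:main}, Corollary~\ref{cor:scalar}). With unlimited experts, a continuously routed MoE on a $d$-dimensional manifold has the rate of a \emph{dense} network in dimension $d-r$. It matches hard routing at every number of experts if and only if $r\ge d$.

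\item {\bf Compositional tasks.} For the compositionally sparse targets of \cite{wangE}, with factors of dimensions $d_1,\dots,d_p$, reducing every factor to dimension $q$ takes routing dimension exactly $\sum_j(d_j-q)_+$ (Theorem~\ref{thm:product}). Independent subtasks cannot share this budget.

\item {\bf Arbitrary continuous targets.} A hard top-1 MoE of any depth can be converted into a continuous top-2 MoE at a cost factor of $2d+1$, however many pieces it has (Theorem~\ref{thm:simulation}). The factor cannot be reduced below $d$.
\end{itemize}

\section{Related Works}

{\bf Expressive power of MoEs.}
Approximation by routed local experts is studied in \cite{baykal,kratsios,wangE,mayaki,he}. Boix-Adser\`a and Rigollet \cite{boix} separate MoEs with different numbers of active experts, and Su et al.\ \cite{su} count linear regions. In those two works $K$ matters through the number $\binom EK$ of expert combinations, which can also be increased by increasing $E$. Under continuous routing, we show that no increase in $E$ compensates for too few active experts.

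{\bf Continuous sparse gates.}
Sparsemax \cite{sparsemax}, DSelect-$k$ \cite{dselect} and ReLU routing \cite{remoe} produce weights that vary continuously and can vanish exactly. Our lower bound uses only continuity and the largest number of experts active on an input, so it is not tied to a particular design.

{\bf Topology in approximation.}
Lebesgue's covering theorem says that a fine open cover of a $d$-cube has a point in $d+1$ of its sets. This suggests the threshold $K=d+1$ for one layer of local experts. It gives no rate, and it does not apply to experts with large or target-dependent regions. We use a quantitative statement in the family of Gromov's waist and overlap theorems \cite{gromov03,gromov10}. Its closest relative is Karasev's theorem on colorings of a cubical grid \cite{karasev13}. We prove the form we need in full, borrowing the idea of random cones from \cite{gromov10,karasev12}. Continuous widths \cite{devore} and adaptive continuous measurements \cite{krieg,ullrich} impose continuity in the \emph{target}. Here continuity is in the \emph{input}, and the network may depend on the target in any way.

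\section{Preliminaries}

{\bf Basic notations.}
We write $\|\cdot\|$ for the maximum norm and use it for distances. Let $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and let $\clip_{[a,b]}$ be the nearest-point map onto $[a,b]$. The smoothness $s\ge1$ is an integer. Constants $c,C$ may depend on the manifolds, on $s,l,L,K$, and on the exponent $a$ in Theorem~\ref{thm:main}. They never depend on $m$, $E$, the output dimension $k$ or the target. The symbol $\tilde\Theta$ hides powers of $\log m$.

Throughout, $\cM\subset\R^D$ is a compact smooth manifold of dimension $d\ge1$, possibly with boundary. The class $\cF^s_k$ consists of the maps $f:\R^D\to\R^k$ whose partial derivatives of order $0,\dots,s$ are continuous and bounded by $1$ in every coordinate. Errors are measured on $\cM$.

\subsection{Continuously routed MoE networks}

An MoE layer with experts $f^{(1)},\dots,f^{(E)}$ computes
\[
h(z)=\sum_{e=1}^E\alpha_e(z)f^{(e)}(z),\qquad \alpha_e(z)\ge0,\quad\sum_e\alpha_e(z)=1 .
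\]
Expert $e$ is \emph{active} at $z$ if $\alpha_e(z)>0$. The layer is \emph{continuously routed} if the gate $\alpha$ is continuous. This is exactly the condition that $h$ be continuous for every choice of continuous experts.

{\bf Hypothesis class $\cG^{L,E,K}_{l,m}$.}
This class consists of the compositions $\Psi=h^{(L)}\circ\dots\circ h^{(1)}$ of continuously routed layers such that:
\begin{itemize}[leftmargin=2em]
\item each layer has $E$ experts, each an $l$-layer ReLU network whose input, hidden and output widths are at most $m$;
\item on every input $x\in\cM$, each layer has at most $K$ active experts.
\end{itemize}
The weights are arbitrary real numbers. The gates are otherwise unrestricted, and their cost is not counted. One input uses $O(m^2)$ expert parameters out of $O(Em^2)$.

\subsection{Classical results}

The first result is \cite[Theorem 1.1]{lu} with its depth parameter set to one.

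\begin{theorem}\label{thm:lu}
For integers $q,s\ge1$ there are $l(q,s)$ and $C(q,s)$ such that, for every $g\in\cC^s([0,1]^q)$ and integer $N\ge2$, some ReLU network of depth $l(q,s)$ and width at most $CN\log N$ approximates $g$ uniformly within $C\|g\|_{\cC^s}N^{-2s/q}$.
\end{theorem}

The second is a weak form of Warren's bound \cite{warren}; see \cite[Corollary 2.1]{goldberg}.

\begin{theorem}\label{thm:warren}
A list of $S\ge1$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables attains at most $(8e\Delta S)^V$ sign patterns in $\{-,0,+\}^S$.
\end{theorem}

\section{Theory for Tasks on a Manifold}\label{sec:manifold}

\subsection{Routing dimension}

\begin{definition}[Routing map]
The \emph{routing map} of $\Psi$ lists all the gate values produced by an input:
\[
\boldsymbol\alpha(x)=\Big(\alpha^{(1)}(x),\ \alpha^{(2)}\big(h^{(1)}(x)\big),\ \dots,\ \alpha^{(L)}\big(h^{(L-1)}\circ\dots\circ h^{(1)}(x)\big)\Big),\qquad x\in\cM.
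\]
\end{definition}

Probability vectors with at most $K$ nonzero entries form the $(K-1)$-skeleton of a simplex. Hence $\boldsymbol\alpha$ maps $\cM$ continuously into a compact polyhedron of dimension at most
\[
r:=L(K-1).
\]
We call $r$ the \emph{routing dimension}. Adding experts gives this polyhedron more cells but does not raise its dimension above $r$.

\subsection{Theoretical results and insights}

Define the worst-case approximation error and the rate
\[
\cE=\sup_{f\in\cF^s_k}\ \inf_{\Psi\in\cG^{L,E,K}_{l,m}}\ \sup_{x\in\cM}\|f(x)-\Psi(x)\|,
\qquad
\cR=\begin{cases}(Em^2)^{-s/d}+m^{-2s/(d-r)},& r<d,\\ (Em^2)^{-s/d},& r\ge d.\end{cases}
\]

\begin{theorem}[Main result]\label{thm:main}
Fix $\cM,s,L,K$, an integer $a\ge2d$, and a sufficiently large expert depth $l$. There are constants $c,C,k_0,m_0>0$ such that, whenever $m\ge m_0$, $k_0\le k\le\sqrt m$ and $1\le E\le m^a$,
\[
c\,m^{-C/k}\,\cR\ \le\ \cE\ \le\ C(k\log m)^C\,\cR .
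\]
In particular, $\cE=\tilde\Theta(\cR)$ for $k=\lceil\log m\rceil$. If $r<d$, the restriction $E\le m^a$ can be dropped. The lower bound holds for every fixed depth $l$. The upper bound also holds for $k<k_0$, and is attained with $\cC^\infty$ gates.
\end{theorem}

Some condition on $k$ is necessary, because the router is free and may depend on the target. If $k\le r$ and $E\ge K$, each gate can transmit $K-1$ coordinates of $f(x)$ as barycentric coordinates, and the error is zero. In the constructions of \cite{wangE}, the routing is determined by an atlas and not by the target. Under that convention, one output is enough.

\begin{corollary}[Special case, scalar targets]\label{cor:scalar}
Let $k=1$, keep the other assumptions of Theorem~\ref{thm:main}, and require the routing map to be chosen before the target. Then the optimal worst-case error is $\tilde\Theta(\cR)$.
\end{corollary}

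\begin{table}[ht]
\centering
\caption{Optimal uniform errors up to logarithms, for $k=\lceil\log m\rceil$ and $E\le m^a$.}
\label{tab:rates}
\smallskip
\begin{tabular}{l|c|c}
\hline\hline
Architecture & Error & Gains from experts stop at\\ \hline
Dense & $m^{-2s/d}$ & --\\
Hard top-1 routing & $(Em^2)^{-s/d}$ & no saturation\\
Continuous routing, $r<d$ & $(Em^2)^{-s/d}+m^{-2s/(d-r)}$ & $E\approx m^{2r/(d-r)}$\\
Continuous routing, $r\ge d$ & $(Em^2)^{-s/d}$ & no saturation\\
\hline\hline
\end{tabular}
\end{table}

{\bf Key insight.}
Both halves of the proof (Appendix~\ref{app:manifold}) come from one principle.
\begin{center}\em
A continuous router must be constant on some set of dimension $d-r$.\\
There the MoE is a single dense network, and this is the only price it has to pay.
\end{center}

\begin{itemize}[leftmargin=2em]
\item {\bf Lower bound.} Some fiber of the routing map meets $\Omega(n^{d-r})$ cells of a grid of mesh $1/n$, with a constant independent of $E$. The router can position this fiber after seeing the target. We therefore construct a target that is hard for small networks on \emph{every} set of that size.

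\item {\bf Upper bound.} In every top-2 layer, some expert is active on a set of dimension $d-1$. For $L\ge2$, such a set is too large for one expert to approximate at the claimed rate. Our experts are therefore accurate on only a small part of their region and do no harm elsewhere. The regions come from $r$ shifted dyadic trees. An expert at a coarse scale stores the target only where the walls of all $r$ trees cross, which is a set of dimension $d-r$.
\end{itemize}

{\bf Comparison with prior work.}
With hard gates, one active expert is enough to exploit a manifold \cite{wangE}, and the first term of $\cR$ reflects the familiar benefit of splitting the domain among experts. The second term, and the construction that attains it at every depth, are the new content. The exponents contain $m^2$ because our experts use $\Theta(m^2)$ parameters each.

{\bf Other gates.}
The proof of the floor applies to any routing map into a polyhedron of bounded dimension. Suppose, for instance, that the continuous weights are not normalized, that at most $t<d$ of them are nonzero over all layers together, and that each layer also has a shared expert. Then the routing map takes values in a union of coordinate $t$-planes, and the same proof gives the floor $c\,m^{-2s/(d-t)-C/k}$. This covers ReLU routing.

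\subsection{Practical suggestions}

These suggestions follow from worst-case theory, and we have not tested them experimentally.

{\bf Budget active experts over the whole network.}
Depth and $K$ affect the rate only through $L(K-1)$. In particular, $d$ layers of top-2 routing match one layer of top-$(d+1)$ routing. A deep model can use continuous gates with small $K$, provided this total reaches the intrinsic dimension of the data.

{\bf Allow rare inputs to use more experts.}
The floor comes from a cap that holds on every input. In our construction the overlaps can be made arbitrarily thin, so that inputs outside a set of small volume activate one expert per layer. A constraint on average sparsity therefore avoids the floor, at the price of steep gates.

\section{Theory for Compositional Tasks}\label{sec:product}

{\bf Key question.}
A deep hard-routed MoE can combine subtasks into exponentially many pieces \cite{wangE}. How much continuous routing is needed to do the same?

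\subsection{Products of tasks}

Let $\cM_1,\dots,\cM_p$ be manifolds as above, of dimensions $d_1,\dots,d_p$. On their product, consider
\begin{equation}\label{eq:product}
f(x_1,\dots,x_p)=\big(f_1(x_1),\dots,f_p(x_p)\big),\qquad f_j\in\cF^s_k .
\end{equation}
This is the compositionally sparse form of \cite{wangE}, in which the local pieces of each $f_j$ agree on overlaps. Let $\cE_\infty$ be the worst-case uniform error for these targets over $\bigcup_E\cG^{L,E,K}_{l,m}$, so that the number of experts is unlimited.

\subsection{Theoretical results and insights}

\begin{theorem}[Routing budgets add]\label{thm:product}
Let $q$ be the least nonnegative integer such that
\[
\sum_{j=1}^p(d_j-q)_+\le L(K-1).
\]
Fix a sufficiently large depth $l$. There are constants $c,C,k_0,m_0>0$ such that the following holds for $m\ge m_0$ and $k_0\le k\le\sqrt m$. If $q=0$, then $\cE_\infty=0$. If $q\ge1$, then
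\[
c\,m^{-C/k}\,m^{-2s/q}\ \le\ \cE_\infty\ \le\ C(k\log m)^C\,m^{-2s/q},
\]
and the upper bound is attained with at most $m^C$ experts per layer.
\end{theorem}

For $p$ subtasks of equal dimension $d_0$, the effective dimension is $q=(d_0-\lfloor r/p\rfloor)_+$. In particular, if $L(K-1)<p$, an unlimited supply of experts does not improve on the dense exponent at all.

The next result applies to targets with any structure. A \emph{hard top-1 MoE} applies, in each layer, the expert with the largest of $E$ affine scores of the current state.

\begin{theorem}[Removing discontinuities]\label{thm:simulation}
Let $f:\cM\to\R^k$ be continuous. Suppose that a hard top-1 MoE with $L$ layers and $E$ experts per layer has uniform error at most $\eps$, however ties are broken. For every $\eta>0$, uniform error $\eps+\eta$ is attained by a continuously routed top-2 MoE with $(2d+1)L$ layers and $E$ experts per layer, followed by a coordinatewise median.

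The new experts are copies of the original ones, widened by $O(D+dk)$ units. The new gates are piecewise linear functions of the original scores.
\end{theorem}

The factor $2d+1$ cannot be replaced by a number smaller than $d$. One hard layer that routes to the nearest of $E$ centers has affine scores, and with constant experts its error tends to zero at fixed width. By Theorem~\ref{thm:main}, fewer than $d$ continuous top-2 layers cannot do this. Both theorems are proved in Appendix~\ref{app:product}.

\section{Conclusion and Future Work}

Continuous routing retains the full approximation advantage of an MoE exactly when $L(K-1)$ reaches the intrinsic dimension of the data. Below that threshold, each unit of routing dimension removes one dimension from one subtask.

{\bf Few outputs.}
For a fixed output dimension $k\ge k_0$ and target-dependent routers, our upper and lower exponents differ by $O(1/k)$. We do not know the exact exponent there, or for $r<k<k_0$.

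{\bf Average error.}
Like \cite{wangE}, we measure uniform error. In $L^2$, sufficiently steep top-2 gates imitate hard top-1 gates, so a floor requires a stability condition. For $\Lambda$-Lipschitz networks with $\Lambda\ge1$, an error $\eps\le1$ at one point forces error $\eps/2$ on volume $c(\eps/\Lambda)^d$, and a floor independent of $E$ remains. The sharp trade-off between $\Lambda$, $r$ and the $L^2$ error is open.

\appendix

\section{Proofs in Section~\ref{sec:manifold}}\label{app:manifold}

An \emph{$n$-cube} of $[0,1]^d$ is a closed cube $(v+[0,1]^d)/n$ with $v\in\{0,\dots,n-1\}^d$.

\subsection{Large fibers of maps to polyhedra}

We state the lemma for products, as needed in Appendix~\ref{app:product}. Theorem~\ref{thm:main} uses only the case $p=1$, $q=d-r$.

\begin{lemma}\label{lem:waist}
Let $X=X_1\times\dots\times X_p$ with $X_j=[0,1]^{d_j}$. Let $q$ be an integer with $1\le q\le\min_jd_j$ and $\sum_j(d_j-q+1)>r$. There is $c_0\in(0,1]$, depending only on $r$ and the $d_j$, with the following property. For every continuous map $\boldsymbol\alpha$ from $X$ to a compact polyhedron $Y$ of dimension at most $r$, and every $n\ge1$, there are $y\in Y$ and $j\in[p]$ such that the projection of $\boldsymbol\alpha^{-1}(y)$ to $X_j$ meets at least $c_0n^q$ of the $n$-cubes.
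\end{lemma}

\begin{proof}
Put $r_j=d_j-q$. We assume that the conclusion fails and construct a continuous map $X\to X$ with no fixed point.

\step{Random simplices rarely meet a given cube.}
Let $Z_0,\dots,Z_{r_j}$ be independent and uniform in $X_j$, and let $Q$ be an $n$-cube. Suppose that a convex combination $\sum_i\lambda_iZ_i$ lies in $Q$. Round $\lambda$ to a probability vector $\lambda'$ with entries in $\frac1n\mathbb Z$ and $\|\lambda-\lambda'\|\le1/n$. Then $\sum_i\lambda_i'Z_i$ lies in the cube of side $(2r_j+3)/n$ concentric with $Q$.

There are at most $(n+1)^{r_j}$ choices of $\lambda'$. Each has an entry at least $1/(r_j+1)$, so $\sum_i\lambda'_iZ_i$ has density at most $(r_j+1)^{d_j}$. Therefore
\begin{equation}\label{eq:hit}
\Pr\big[\conv(Z_0,\dots,Z_{r_j})\cap Q\ne\emptyset\big]\le C_0n^{r_j-d_j}=C_0n^{-q}.
\end{equation}

\step{A fine triangulation.}
Fix $y\in Y$. Consider the points $x\in X$ for which some $x_j$ lies in an $n$-cube missed by the $j$-th projection of $\boldsymbol\alpha^{-1}(y)$. They form a compact set whose image avoids $y$. Hence $y$ has an open neighborhood whose preimage, in each projection, meets only cubes met by the fiber.

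For a simplex $\sigma$ of a triangulation of $Y$, let $\St(\sigma)$ be the union of the closed simplices containing $\sigma$. By the Lebesgue number lemma, we can triangulate so finely that each $\St(\sigma)$ lies in one of these neighborhoods. Let $B_{j,\sigma}\subset X_j$ be the union of the $n$-cubes met by the $j$-th projection of $\boldsymbol\alpha^{-1}(\St(\sigma))$. It consists of fewer than $c_0n^q$ cubes. By \eqref{eq:hit}, the random simplex meets it with probability at most $\theta:=C_0c_0$.

\step{Choosing one point per simplex.}
Since $\sum_j(r_j+1)\ge r+1$, we can split $\{0,\dots,r\}$ into disjoint sets $I_1,\dots,I_p$ with $|I_j|\le r_j+1$. A \emph{$j$-chain} is a sequence of simplices $\sigma_0\subsetneq\dots\subsetneq\sigma_t$ whose dimensions lie in $I_j$. Note that $t\le r_j$. Let $\Gamma$ exceed the number of chains of faces of an $r$-simplex.

For each $j$ and each $\sigma$ with $\dim\sigma\in I_j$, we choose $z_\sigma\in X_j$ so that every $j$-chain satisfies
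\begin{equation}\label{eq:chain}
\Pr\big[\conv(z_{\sigma_0},\dots,z_{\sigma_t},Z_{t+1},\dots,Z_{r_j})\cap B_{j,\sigma_0}\ne\emptyset\big]\le\Gamma^{t+1}\theta .
\end{equation}
Treat the simplices in order of increasing dimension, and draw $z_\sigma$ uniformly. For a chain ending in $\sigma_t=\sigma$, the mean of the left side is at most $\Gamma^t\theta$. This follows from the previous step if $t=0$, and from \eqref{eq:chain} for $\sigma_0\subsetneq\dots\subsetneq\sigma_{t-1}$ otherwise. By Markov's inequality, the chain violates \eqref{eq:chain} with probability at most $1/\Gamma$. Fewer than $\Gamma$ chains end in $\sigma$, so a valid $z_\sigma$ exists.

Choose $c_0$ so that $\Gamma^{r+1}\theta<1$. Then no probability in \eqref{eq:chain} equals one, and so
\begin{equation}\label{eq:miss}
\conv(z_{\sigma_0},\dots,z_{\sigma_t})\cap B_{j,\sigma_0}=\emptyset\qquad\text{for every $j$-chain.}
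\end{equation}

\step{The fixed point.}
Let $\lambda_\sigma(y)$ be the coordinate of $y$ at the barycenter of $\sigma$ in the barycentric subdivision. These functions are continuous, nonnegative and sum to one. The simplices with $\lambda_\sigma(y)>0$ form a chain, and $y\in\St(\sigma)$ for each of them. Define a continuous map $T:X\to X$ by
\[
T(x)_j=x_j+\sum_{\sigma:\,\dim\sigma\in I_j}\lambda_\sigma(\boldsymbol\alpha(x))\,(z_\sigma-x_j).
\]
By Brouwer's theorem, $T$ has a fixed point $x$. For some $j$, the coefficients in this sum are not all zero. Then $x_j$ is a convex combination of the points $z_\sigma$ along a $j$-chain whose first member satisfies $\boldsymbol\alpha(x)\in\St(\sigma_0)$. Thus $x_j\in B_{j,\sigma_0}$, contradicting \eqref{eq:miss}.
\end{proof}

\subsection{Targets that are hard on every large set}

A \emph{library of size $E'$} consists of $E'$ experts of depth $l$ and width at most $m$ for each of the $L$ layers. Its input dimension is a fixed constant and its output dimension is $k\le m$. An \emph{evaluation} of the library is an output obtained by choosing any input, any $K$ experts in each layer (with repetition), and any real weights for them.

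\begin{lemma}\label{lem:count}
Let $m\ge2$ and fix $b\ge1$ real thresholds. Given a library of size $E'$ and $M$ evaluations of it, record the sign of each output coordinate minus each threshold. Over all libraries and evaluations, the number of different records is at most
\[
\exp\{C(E'm^2+M)\log(E'mMb)\}.
\]
If the inputs, selected experts and weights of the evaluations are prescribed, it is at most $\exp\{CE'm^2\log(mMb)\}$.
\end{lemma}

\begin{proof}
We use the layer-by-layer count of \cite{bartlett}, padding all intermediate widths to $m$. There are at most $(E')^{KLM}$ ways to select the experts, and we fix one. The remaining variables are the library's parameters, the inputs and the weights. Their number is $V\le C(E'm^2+M)$.

Once the signs of all earlier pre-activations are fixed, the pre-activations of the next ReLU layer, over all evaluations, are at most $MKm$ polynomials of degree at most $\Delta=(l+1)L+1$. The same degree bound holds for the $Mkb$ final differences. Applying Theorem~\ref{thm:warren} at most $lL+1$ times gives at most $(8e\Delta MKmb)^{V(lL+1)}$ records. In the prescribed case there is one selection and $V\le CE'm^2$.
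\end{proof}

Using one chart, fix a smooth embedding $\psi:[0,1]^d\to\cM$ and a smooth, compactly supported map $\phi:\R^D\to\R^d$ with $\phi\circ\psi=\mathrm{id}$. Fix also a smooth $\omega:\R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$.

\begin{lemma}\label{lem:hard}
For each constant $A\ge1$ there are $c,C,k_0>0$ such that the following holds. Let $k_0\le k\le m$, $M=E'm^2$ and $1\le n\le AM$. There is $f\in\cF^s_k$ such that, for every library of size $E'$, fewer than $M$ of the $n$-cubes contain a point $u$ for which some evaluation is within $c\,n^{-s}M^{-C/k}$ of $f(\psi(u))$.
\end{lemma}

\begin{proof}
Take $2^d$ disjoint blocks of $k'=\lfloor k/2^d\rfloor$ output coordinates, indexed by $\{0,1\}^d$. Let $b\ge2$ be an integer chosen below. For each cube index $v$, independently, let $\xi_v\in\R^k$ be uniform in $\{1/b,2/b,\dots,1\}^{k'}$ on the block $v\bmod2$ and zero elsewhere. Put
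\[
f(x)=c_1n^{-s}\sum_v\xi_v\,\omega\big(n\phi(x)-v\big).
\]
Bumps of equal parity have disjoint supports. By the chain rule, $f\in\cF^s_k$ for a small constant $c_1$. For every $u$ in cube $v$, the block $v\bmod 2$ of $f(\psi(u))$ equals that of $c_1n^{-s}\xi_v$.

Use the thresholds $c_1n^{-s}(i-\frac12)/b$, $i\in[b]$. If an evaluation is within $c_1n^{-s}/(3b)$ of $f(\psi(u))$, its signs against these thresholds determine $\xi_v$. Suppose that some library achieves this accuracy in $M$ distinct cubes. Then a record from Lemma~\ref{lem:count}, together with the list of cubes, specifies $M$ of the vectors $\xi_v$ correctly. A fixed record and list do so with probability at most $b^{-k'M}$. There are at most $n^{dM}$ lists, so the probability that any library succeeds is at most
\[
\exp\big\{M\,(C_1\log M+C_1\log b-k'\log b)\big\}
\]
for a constant $C_1$.

Choose $k_0$ so that $k'\ge2C_1$ and $k'\ge k/2^{d+1}$. Let $b=\lceil M^{C/k}\rceil$ with $C=2^{d+3}C_1$. Then $(k'-C_1)\log b\ge2C_1\log M$, so the probability is less than one. Since $b\le2M^{C/k}$, the lemma follows with $c=c_1/6$.
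\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

\step{The storage term.}
Apply Lemma~\ref{lem:hard} with $E'=E$, $M=Em^2$ and $n=\lceil M^{1/d}\rceil$. There are at least $M$ cubes, and every output of $\Psi$ is an evaluation of its own library. Hence
\begin{equation}\label{eq:storage}
\cE\ge c\,(Em^2)^{-s/d-C/k}.
\end{equation}
This step does not use continuity of the gates.

\step{The floor.}
Let $r<d$, and let $c_0$ come from Lemma~\ref{lem:waist} with $p=1$ and $q=d-r$. Apply Lemma~\ref{lem:hard} with
\[
E'=K,\qquad M=Km^2,\qquad n=\big\lceil(M/c_0)^{1/(d-r)}\big\rceil\le 2M/c_0 .
\]
The resulting target $f$ does not depend on $E$. Let $\Psi\in\cG^{L,E,K}_{l,m}$ have routing map $\boldsymbol\alpha$. By Lemma~\ref{lem:waist}, a fiber of $\boldsymbol\alpha\circ\psi$ meets at least $c_0n^{d-r}\ge M$ cubes. Throughout that fiber the same experts are active, at most $K$ in each layer. All outputs of $\Psi$ on it are therefore evaluations of one library of size $K$. Lemma~\ref{lem:hard} gives
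\begin{equation}\label{eq:floor}
\cE\ge c\,m^{-2s/(d-r)-C/k}.
\end{equation}

\step{The final estimate.}
For $E\le m^a$, \eqref{eq:storage} and (when $r<d$) \eqref{eq:floor} give $\cE\ge c\,m^{-C/k}\cR$. If $r<d$ and $E>m^a\ge m^{2d}$, the second term of $\cR$ is the larger one, so \eqref{eq:floor} suffices. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

We may assume $E\le m^a$. Indeed, if $r<d$, leaving further experts unused changes $\cR$ by a factor of at most two.

\step{Folding the manifold onto a simplex.}
A compact smooth manifold has a finite triangulation whose closed simplices are smoothly embedded \cite[Theorem 10.6]{munkres}. Subdivide it barycentrically. Send the barycenter of each $i$-dimensional simplex to the $i$-th vertex of $\conv(0,e_1,\dots,e_d)$, and extend linearly on simplices. This defines a continuous map $\pi:\cM\to[0,1]^d$ that is a diffeomorphism from each closed $d$-simplex of the subdivision onto $\conv(0,e_1,\dots,e_d)$.

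Extend these finitely many diffeomorphisms and their inverses to smooth, compactly supported maps $\phi_\nu:\R^D\to\R^d$ and $\psi_\nu:\R^d\to\R^D$. Then for every $x\in\cM$ there is $\nu$ with
\begin{equation}\label{eq:sheet}
\pi(x)=\phi_\nu(x),\qquad x=\psi_\nu(\pi(x)).
\end{equation}
Extend $\pi$ to a continuous map $\R^D\to[0,1]^d$ by Tietze's theorem.

\step{Experts that do no harm.}
Let $N\ge2$, $q\in\{0,\dots,d\}$ and $J\ge0$ be integers, with $2^J\le N^{A}$ for a constant $A$. A \emph{box} is one of the following subsets of $[-1,2]^d$:
\begin{itemize}[leftmargin=2em]
\item a closed axis-parallel cube of side at most $\min\{1,2^{1-J}\}$;
\item a slice obtained by fixing $d-q$ coordinates.
\end{itemize}
Put $\eps=2^{-Js}N^{-2s/d}+N^{-2s/q}$, omitting the second term if $q=0$.

\begin{lemma}\label{lem:expert}
For every $f\in\cF^s_k$ and every box $F$, there is a ReLU network $T_F$ of constant depth and width at most $CkN\log N$ such that, for all $x\in\cM$ and $y\in\R^k$:
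\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\|T_F(x,y)-f(x)\|\le\|y-f(x)\|$;
\item $\|T_F(x,y)-f(x)\|\le C\eps$ if $\dist(\pi(x),F)\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\eps\ge N^{-C}$, Theorem~\ref{thm:lu} with a large enough smoothness order approximates any fixed smooth function within $C\eps$, at constant depth and width $CN\log N$. In this way we obtain approximations $\hat\phi_\nu$ of $\phi_\nu$ on a cube containing $\cM$, and $\hat\psi_\nu$ of $\psi_\nu$ on $[-1,2]^d$.

Next, there is a network $g_\nu$ of constant depth and width $CkN\log N$ that approximates $f\circ\psi_\nu$ within $C\eps$ on $F$. For a slice, apply Theorem~\ref{thm:lu} in dimension $q$ to each coordinate, or use a constant if $q=0$. For a cube $u_0+h[0,1]^d$, Taylor's theorem writes each coordinate of $f\circ\psi_\nu(u_0+ht)$ as $P(t)+h^sR(t)$. Here $P$ is a polynomial of degree less than $s$ with bounded coefficients, and $\|R\|_{\cC^s([0,1]^d)}\le C$. Approximate $P$ within $C\eps$ as in the first paragraph, and $R$ within $CN^{-2s/d}$.

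Let $u_\nu(x)\in F$ be obtained by clipping $\hat\phi_\nu(x)$ coordinatewise to $F$, and put
\[
w_\nu(x)=\big\|x-\hat\psi_\nu(u_\nu(x))\big\|_1+C_2\eps .
\]
Each coordinate of $f$ is $1$-Lipschitz for $\|\cdot\|_1$. So, for a large constant $C_2$ and every $x\in\cM$,
\begin{equation}\label{eq:certificate}
\|f(x)-g_\nu(u_\nu(x))\|\le\|x-\psi_\nu(u_\nu(x))\|_1+C\eps\le w_\nu(x).
\end{equation}
The network $T_F$ goes through the indices $\nu$ in turn. At each one, it clips every coordinate of $y$ to the interval of radius $w_\nu(x)$ around the corresponding coordinate of $g_\nu(u_\nu(x))$. ReLU units compute clipping and absolute values exactly.

By \eqref{eq:certificate}, each interval contains the corresponding coordinate of $f(x)$. Clipping therefore never increases the error, and it leaves an error of at most $2w_\nu(x)$. This proves (i). For (ii), take $\nu$ from \eqref{eq:sheet}. Then $\|u_\nu(x)-\pi(x)\|\le C\eps$, and hence $w_\nu(x)\le C\eps$.
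\end{proof}

Set $\rho=\min\{r,d\}$ and $q=d-\rho$. Set $N=\lfloor m/(C_3k\log m)\rfloor$ for a large constant $C_3$, so that $N\ge m^{1/3}$ for $m\ge m_0$. If $\rho=0$, the whole cube is a box, and the dense network $x\mapsto T_F(x,0)$ with $J=0$ proves the bound. From now on let $\rho\ge1$. The integer $J$ is chosen at the end.

\step{Shifted dyadic trees.}
We shift dyadic grids by fractions with an odd denominator, as in \cite{chan}. For $i\in[\rho]$ and $j\in[J]$, the \emph{level-$j$ walls of tree $i$} are the hyperplanes on which one coordinate takes a value in $\frac{i}{2d+1}+2^{-j}\mathbb Z$. The \emph{level-$j$ nodes} are the open cubes between these walls that meet $[0,1]^d$. Each tree also has one level-$0$ node, $[0,1]^d$.

For distinct $i,i'\in[\rho]$, the odd number $2d+1$ does not divide $2^J(i-i')$. Hence parallel walls of different trees are at least $2^{-J}/(2d+1)$ apart. Fix $\delta>0$ with
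\[
J\delta\le\min\Big\{\eps,\ \frac{2^{-J}}{3(2d+1)}\Big\}.
\]
For $u\in[0,1]^d$, let $t_{i,j}(u)$ be the distance from $u$ to the level-$j$ walls of tree $i$. Define
\[
\chi_{i,0}=1,\qquad \chi_{i,j}=\clip_{[0,1]}(t_{i,j}/\delta-j)\quad(j\in[J]),\qquad\chi_{i,J+1}=0 .
\]
The walls are nested, so $t_{i,j}$ is nonincreasing in $j$. Thus $\chi_{i,j+1}(u)>0$ implies $\chi_{i,j}(u)=1$. In other words, the sequence $(\chi_{i,j}(u))_j$ consists of ones, then at most one fractional value, then zeros.

For $\tau\in[0,1)$, let $j_i(u,\tau)=\max\{j:\chi_{i,j}(u)>\tau\}$. The point $u$ lies on no wall of tree $i$ of that level, so it belongs to a unique node $Q_i(u,\tau)$ of that level. As $\tau$ increases, this node changes at most once, and its level then drops by one.

\step{Routing mechanism.}
Distribute the $\rho$ trees among the layers, with at most $K-1$ in each. A layer with no trees has a single expert that passes on its state. In a layer holding the set of trees $I$, experts are indexed by tuples $\mathbf Q=(Q_i)_{i\in I}$ of nodes, one from each tree. Let $\alpha_{\mathbf Q}(u)$ be the length of the set of $\tau$ with $Q_i(u,\tau)=Q_i$ for all $i\in I$. This coupling through a common $\tau$ is the standard staircase triangulation of a product. If $Q_i$ has level $j_i$, then
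\[
\alpha_{\mathbf Q}(u)=\mathbf 1\Big[u\in\bigcap_{i\in I}Q_i\Big]\Big(\min_{i\in I}\chi_{i,j_i}(u)-\max_{i\in I}\chi_{i,j_i+1}(u)\Big)_+ .
\]
These weights sum to one. They are continuous on $[0,1]^d$, because $\chi_{i,j_i}$ vanishes on the boundary of $Q_i$ when $j_i\ge1$. The tuple changes at most $|I|$ times as $\tau$ increases, so at most $|I|+1\le K$ weights are nonzero.

Discard the tuples whose weight is identically zero. For a given choice of levels, each remaining tuple corresponds to a cell of the common refinement of at most $d$ grids of mesh at least $2^{-J}$. A layer therefore has at most $C_4(J+1)^d2^{Jd}$ experts, and exactly one if $J=0$.

\step{What each node stores.}
A node $Q$ of level $j\ge J-1$ stores one box, its closure. A node $Q$ of level $j\le J-2$ stores every slice of $[-1,2]^d$ cut out by $\rho$ mutually perpendicular walls of level $j+2$, one from each tree, each within $J\delta$ of $Q$. Each tree has at most $5d$ such walls, so the node stores at most $(5d)^\rho$ boxes.

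\begin{lemma}\label{lem:responsible}
For every $u\in[0,1]^d$ there is a tree $i^*$ such that, for every $\tau$, the node $Q_{i^*}(u,\tau)$ stores a box within distance $J\delta$ of $u$.
\end{lemma}

\begin{proof}
Choose $i^*$ to maximize $j_i(u,0)$, and call the maximum $j^*$. The node $Q=Q_{i^*}(u,\tau)$ has level $j\ge j^*-1$. If $j\ge J-1$, it stores its closure, which contains $u$.

Otherwise $j^*<j+2\le J$. By maximality, $\chi_{i,j+2}(u)=0$ for every tree $i$. So every tree has a wall of level $j+2$ within $(j+2)\delta\le J\delta$ of $u$. No two of these walls are parallel, since $2J\delta<2^{-J}/(2d+1)$. They cut out a slice that is stored by $Q$ and lies within $J\delta$ of $u$.
\end{proof}

\step{The final estimate.}
The network carries a state $(x,y)$, starts from $y=0$, and returns $y$ after the last layer. Its gates are $\alpha_{\mathbf Q}(\pi(x))$. Expert $\mathbf Q$ keeps $x$ and applies $y\mapsto T_F(x,y)$ for each box $F$ stored by one of its nodes. It has constant depth, and its width is at most $m$ by the choice of $N$. Since the weights sum to one, every layer preserves $x$.

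By Lemma~\ref{lem:expert}(i) and convexity of the norm, no layer increases $\|y-f(x)\|$. Consider the layer that holds the tree given by Lemma~\ref{lem:responsible} for $u=\pi(x)$. By Lemma~\ref{lem:expert}(ii), every active expert of that layer returns a value within $C\eps$ of $f(x)$. So does their weighted average, and the final error is at most $C\eps$.

Let $J$ be the largest nonnegative integer with $C_4(J+1)^d2^{Jd}\le E$, or $J=0$ if there is none. Then $cE/(\log m)^d\le2^{Jd}\le m^a\le N^{3a}$. Substituting $J$ and $N$ gives $\eps\le C(k\log m)^C\cR$.

The error analysis used only the identity of the active experts. We may therefore replace each gate by a smooth partition of unity subordinate to the open cover $\{\alpha_{\mathbf Q}\circ\pi>0\}$ of $\R^D$. This gives $\cC^\infty$ gates. \qed

\medskip
The hard-routing row of Table~\ref{tab:rates} follows from \eqref{eq:storage} and from Lemma~\ref{lem:expert} with $q=0$, using one expert for each dyadic cube of side $2^{-J}$.

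\subsection{Proof of Corollary~\ref{cor:scalar}}

The routing map constructed in Appendix~\ref{app:upper} does not depend on $f$, which gives the upper bound.

For the lower bound, fix a routing map. As in Appendix~\ref{app:lower}, take $E'=E\le m^a$ for the storage term and $E'=K$ for the floor. Put $M=\lceil C_5E'm^2\log m\rceil$, and choose $n$ as there with $2^dM$ in place of $M$. We obtain $M$ points in distinct $n$-cubes of the same parity. For the floor, these points lie in one fiber.

The scalar targets $c_1n^{-s}\sum_v\pm\,\omega(n\phi(x)-v)$, summed over these cubes, realize all $2^M$ sign patterns at the corresponding inputs, with magnitude $c_1n^{-s}$. The inputs, selected experts and weights are now prescribed. By Lemma~\ref{lem:count}, networks realize at most $\exp\{CE'm^2\log(mM)\}$ patterns, which is less than $2^M$ for large $C_5$. Some target therefore forces error at least $c_1n^{-s}$. The two choices of $n$ give the two terms of $\cR$ up to logarithms. \qed

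\section{Proofs in Section~\ref{sec:product}}\label{app:product}

\subsection{Proof of Theorem~\ref{thm:product}}

\step{Lower bound.}
Let $q\ge1$. By minimality of $q$,
\[
\sum_{j:\,d_j\ge q}(d_j-q+1)>r .
\]
For the factors with $d_j<q$, fix the input and set $f_j=0$. Parametrize one chart of each remaining factor by a cube, and let $c_0$ be the constant of Lemma~\ref{lem:waist} for the product of these cubes. Choose each remaining $f_j$ by Lemma~\ref{lem:hard}, with $E'=K$, $M=Km^2$ and $n=\lceil(M/c_0)^{1/q}\rceil$.

Consider any network, with any number of experts. By Lemma~\ref{lem:waist}, some fiber of its routing map has a projection to some factor $j$ that meets at least $M$ cubes. On that fiber, the $j$-th block of outputs consists of evaluations of one library of size $K$. Lemma~\ref{lem:hard} allows arbitrary inputs, so it does not matter how the other factors vary along the fiber. The error is therefore at least $c\,n^{-s}M^{-C/k}$, which gives the lower bound.

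\step{Upper bound for $q\ge1$.}
Apply the construction of Appendix~\ref{app:upper} to each factor, with its own folding map $\pi_j$, its own output block $y_j$, and $J=\lceil2\log_2N\rceil$. A factor with $d_j>q$ receives $d_j-q$ trees, which read $\pi_j(x_j)$. A factor with $d_j\le q$ receives none. Instead, every first-layer expert applies Lemma~\ref{lem:expert} to its whole cube, viewed as a slice of dimension $d_j$.

There are at most $L(K-1)$ trees in total, so they fit into the layers. The gate formula, its continuity and its sparsity are unchanged when the trees in one layer read different factors. No expert increases the error of any block, and Lemma~\ref{lem:responsible} applies separately to each factor with trees. Each block thus ends with error at most $CN^{-2s/q}$. Each tree has at most $m^C$ nodes,. so each layer has at most $m^{CK}$ experts.

\step{Upper bound for $q=0$.}
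Give factor $j$ exactly $d_j$ trees, with $J$ arbitrary. Every stored box $F$ is now a point or a cube of side at most $2^{1-J}$. Pick $u\in F$. Replace $T_F$ by successive clipping to the intervals of radius $\|x_j-\psi_\nu(u)\|_1$ around the coordinates of $f_j(\psi_\nu(u))$, for the indices $\nu$ of that factor.

These intervals contain the coordinates of $f_j(x_j)$. By \eqref{eq:sheet}, one of the radii is at most $C2^{-J}$ whenever $\dist(\pi_j(x_j),F)\le J\delta$. The experts have constant depth and width $O(k)$, independently of $J$. The error is $O(2^{-J})$, and we let $J\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:simulation}}

Order statistics are used to discard inaccurate copies of a dense network in \cite{lu,siegel}, and the count $2d+1$ goes back to superposition theorems \cite{ostrand}. Here the copies differ only in their router biases. We may assume $E\ge2$.

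\step{Nearly optimal routes are accurate.}
Let $g^{(\ell)}_e$ be the scores and $f^{(\ell,e)}$ the experts. For a route $\mathbf e\in[E]^L$, set $z^{\mathbf e}_0(x)=x$ and $z^{\mathbf e}_\ell=f^{(\ell,e_\ell)}\circ z^{\mathbf e}_{\ell-1}$. These maps are Lipschitz. The continuous function
\[
\Delta_{\mathbf e}(x)=\max_{\ell,e}\ \big(g^{(\ell)}_e-g^{(\ell)}_{e_\ell}\big)\big(z^{\mathbf e}_{\ell-1}(x)\big)\ \ge0
\]
vanishes exactly when some tie-breaking sends $x$ along $\mathbf e$. It is therefore positive on the compact set $\{x\in\cM:\|z^{\mathbf e}_L(x)-f(x)\|\ge\eps+\eta\}$. There are finitely many routes, so for some $\beta>0$,
\begin{equation}\label{eq:near}
\Delta_{\mathbf e}(x)\le\beta\quad\Longrightarrow\quad\|z^{\mathbf e}_L(x)-f(x)\|<\eps+\eta .
\end{equation}

\step{At most $d$ copies are near a tie.}
In copy $t\in[2d+1]$, add to each score $g^{(\ell)}_e$ an independent bias $\theta_{t,\ell,e}$, uniform in $[0,\beta]$. Call the copy \emph{$\delta$-critical at $x$} if, for some $\mathbf e$, $\ell$ and $e\ne e'$,
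\[
\Big|\big(g^{(\ell)}_e-g^{(\ell)}_{e'}\big)\big(z^{\mathbf e}_{\ell-1}(x)\big)+\theta_{t,\ell,e}-\theta_{t,\ell,e'}\Big|\le\delta .
\]
Fix $d+1$ copies and one such condition for each. If all these conditions hold at one point with $\delta=0$, then a vector of $d+1$ bias differences lies in a fixed Lipschitz image of $\cM$ in $\R^{d+1}$. The vector has a density and the image has measure zero, so this event has probability zero.

There are finitely many such events, so we can fix biases that avoid them all. The sets of $x\in\cM$ with at least $d+1$ $\delta$-critical copies are compact and decrease to the empty set as $\delta\downarrow0$. Fix $\delta>0$ for which this set is empty.

\step{The final estimate.}
For the biased scores $\gamma_1,\dots,\gamma_E$ of a layer, use the continuous gate
\[
\alpha_e=\clip_{[0,1]}\Big(\frac{\gamma_e-\max_{e'\ne e}\gamma_{e'}}{\delta}\Big)\quad(e\ge2),\qquad\alpha_1=1-\sum_{e\ge2}\alpha_e .
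\]
At most one $e\ge2$ has positive weight, so at most two experts are active. Run the copies one after another, carrying the input and the finished outputs through every expert.

Suppose that a copy is not $\delta$-critical at $x$. By induction on the layers, each of its gates gives full weight to the largest biased score. The copy thus follows a route with $\Delta_{\mathbf e}(x)\le\beta$, and \eqref{eq:near} applies. At least $d+1$ of the $2d+1$ outputs are therefore within $\eps+\eta$ of $f(x)$, and so is their coordinatewise median. \qed

\end{document}
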